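\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\deff}{d_{\mathrm{eff}}(\lambda)}
\newcommand{\eme}{\hat\mu_n}
\newcommand{\Cl}{\hat C_\lambda}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Leverage Scores Quadrature in Reproducing Kernel Hilbert Spaces\\
without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

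\begin{document}
\maketitle

\paragraph{Abstract}
We study the quadrature rule of Chatalic, Schreuder, De Vito and Rosasco, which integrates functions of a reproducing kernel Hilbert space using $m$ nodes selected by approximate leverage scores among $n$ i.i.d.\ observations.
Their main theorem shows that the accuracy of the full sample is essentially retained with $m$ much smaller than $n$.
Its proof goes through an operator-norm bound for the Nystr\"om approximation, and hence through matrix Bernstein inequalities.
We give a short proof that follows a single vector instead.
Once an error of size $\sqrt\lambda$ is tolerated, each new node shrinks the remaining residual by a fixed factor in mean square, by Pythagoras' theorem.
The rest of the argument needs two scalar tail bounds.
We recover the theorem in full, with smaller constants and no lower bound on $n$.

\section{Introduction}\label{s:intro}

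When a function is costly to evaluate, its integral has to be estimated from as few values as possible.
Given a probability space $(\mathcal X,\mathcal B,\rho)$, a quadrature rule with nodes $\tilde X_1,\dots,\tilde X_m\in\mathcal X$ and weights $w\in\mathbb R^m$ replaces
\[
\I(f):=\int f\,d\rho
\qquad\text{by}\qquad
\I_{\tilde X,w}(f):=\sum_{j=1}^m w_jf(\tilde X_j).
\]
Our integrands lie in a real reproducing kernel Hilbert space (RKHS) $\cH$ with kernel $\kappa$, inner product $\ip{\cdot,\cdot}$ and norm $\|\cdot\|$. A rule is judged by its worst-case error
\[
\cE:=\sup_{\|f\|\le1}\big|\I(f)-\I_{\tilde X,w}(f)\big|.
\]

\paragraph{Quadratures from empirical data}
Suppose that $\rho$ is known through i.i.d.\ samples $X_1,\dots,X_n$.
The average $\hat\I(f):=\frac1n\sum_if(X_i)$ has error $O(n^{-1/2})$ and costs $n$ evaluations.
\citet{chatalic} proved that a small subsample drawn by ridge leverage scores, suitably weighted, is as accurate up to a logarithmic factor.

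\paragraph{Objective}
We look for an elementary proof of this result.
The existing analysis shows that the nodes capture every direction of the covariance operator at once.
Integration involves only one element of $\cH$, the mean embedding, and we will see that this element can be handled directly.

\subsection{Summary of Contributions}

\begin{itemize}
\item We prove that the part of the subsampling error exceeding $\sqrt\lambda$ decays geometrically with the number of nodes, where $\lambda$ is the ridge parameter (Lemma~\ref{l:contraction}). The proof consists of one projection on a convex set and one projection on a line.
\item We deduce the main theorem of \citet[Theorem 4.6, summarized in their Theorem 3.5]{chatalic}, for polynomial and for exponential spectral decay (Theorem~\ref{t:main}). Beyond basic Hilbert space theory and probability, the only result used without proof is McDiarmid's inequality.
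\item The underlying finite-sample bound (Theorem~\ref{t:general}) has the constant $10$ in place of $78$ in the number of nodes. It also allows $\lambda$ of order $1/n$, which gives the rate $n^{-1/2}$ with no logarithm (Corollary~\ref{c:nolog}).
\end{itemize}

\paragraph{Layout}
Section~\ref{s:algo} recalls the algorithm.
Section~\ref{s:results} gives the hypotheses and rates, and compares our proof with earlier ones.
Section~\ref{s:theory} proves the key lemma and states the formal results, which are derived from it in the appendix.

\section{An Algorithm Based on Subsampling}\label{s:algo}

The rule below is that of \citet{chatalic}, with no modification.

\subsection{Choice of the Nodes}

Let $K_n:=(\kappa(X_i,X_j))_{i,j\le n}$. For $\lambda>0$, the ridge leverage scores \citep{alaoui} are
\[
\ell_\lambda(i):=\big(K_n(K_n+\lambda n\,\Id)^{-1}\big)_{ii},\qquad 1\le i\le n.
\]

\begin{definition}[Approximate scores]
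Let $z\ge1$, $\lambda_0>0$ and $\eta\in(0,1)$. Possibly random numbers $\hat\ell_\lambda(i)$ are $(z,\lambda_0,\eta)$-approximate leverage scores if the following event has probability at least $1-\eta$:
\begin{equation}\label{e:arls}
z^{-1}\ell_\lambda(i)\le\hat\ell_\lambda(i)\le z\,\ell_\lambda(i)
\qquad\text{for all }i\le n\text{ and }\lambda\ge\lambda_0.
\end{equation}
\end{definition}

Given the data and the scores, \emph{sampling at level $\lambda$} draws $m$ nodes independently, each equal to $X_i$ with probability $p_i:=\hat\ell_\lambda(i)/\sum_j\hat\ell_\lambda(j)$. If all scores vanish, any distribution $p$ may be used.

\subsection{Choice of the Weights}

The weights make the rule as close as possible to the empirical average:
\begin{equation}\label{e:weights}
w\in\operatorname*{arg\,min}_{v\in\mathbb R^m}\ \sup_{\|f\|\le1}\big|\hat\I(f)-\I_{\tilde X,v}(f)\big|.
\end{equation}
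From now on, $\cE$ denotes the error obtained with these nodes and weights.

\section{Main Results}\label{s:results}

\subsection{Assumptions}

We work under the hypotheses of \citet[Section 3.1]{chatalic}.

\begin{assumption}[Independent samples]\label{a:iid}
The points $X_1,\dots,X_n$ are i.i.d.\ with law $\rho$.
\end{assumption}

\begin{assumption}[Bounded kernel]\label{a:bounded}
The space $\cH$ is separable, the map $\phi:x\mapsto\kappa(x,\cdot)$ is measurable, and $\sup_x\|\phi(x)\|\le K$ for some $K\in(0,\infty)$.
\end{assumption}

The covariance operator $C:=\int\phi(x)\otimes\phi(x)\,d\rho(x)$ is then positive, with trace at most $K^2$.
We write $\sigma_1\ge\sigma_2\ge\dots$ for its eigenvalues, and define the effective dimension
\[
\deff:=\sum_{j\ge1}\frac{\sigma_j}{\sigma_j+\lambda}.
\]
Explicit rates require one of the following two conditions.

\begin{assumption}[Polynomial decay]\label{a:poly}
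For some $\gamma\in(0,1]$ and $a_\gamma>0$, we have $\sigma_j\le a_\gamma j^{-1/\gamma}$ for all $j$.
\end{assumption}

\begin{assumption}[Exponential decay]\label{a:exp}
For some $\beta>0$ and $a_\beta>0$, we have $\sigma_j\le a_\beta e^{-\beta j}$ for all $j$.
\end{assumption}

\subsection{Main Rates}

The following summarizes Theorem~\ref{t:main}. Asymptotic notation refers to $n\to\infty$, with the confidence level, $z$ and the constants of the assumptions held fixed.

\begin{theorem}[Main result of Chatalic et al., informal]
Under Assumptions~\ref{a:iid} and~\ref{a:bounded}, sampling at a level $\lambda\asymp\log(n)/n$ gives $\cE=O(\sqrt{\log(n)/n})$ with high probability, using
\begin{itemize}
\item $m\asymp n^\gamma\log(n)^{1-\gamma}$ nodes under Assumption~\ref{a:poly}, so that $\cE=O\big((\log(m)/m)^{1/(2\gamma)}\big)$;
\item $m\asymp\log(n)^2$ nodes under Assumption~\ref{a:exp}, so that $\cE=O\big(m^{1/4}e^{-\sqrt m/c}\big)$ for a constant $c$.
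\end{itemize}
\end{theorem}

\subsection{Related Work}

\paragraph{Proofs by matrix concentration}
\citet{chatalic} reduce their theorem to Lemma~7 of \citet{rudi}, an operator-norm bound for the Nystr\"om projection.
That lemma applies a noncommutative Bernstein inequality to the data, and another one to the nodes, following \citet{alaoui}.
It also needs an estimate of the empirical effective dimension \citep[Proposition 1]{rudi}.
The analysis of population leverage scores by \citet{bach} likewise uses operator concentration.

The shortest route we know from earlier results starts from the decomposition~\eqref{e:decomposition} below, which is mentioned in \citet[Remark 4.1]{chatalic}.
One then adapts the kernel matrix bound of \citet[Theorem 3]{musco} to sampling with replacement.
The main step of this route is still a matrix Bernstein inequality, whose standard proof rests on Lieb's concavity theorem \citep{tropp}.
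Lemma~\ref{l:contraction} replaces both that inequality and its conversion into a Nystr\"om bound; see Table~\ref{t:comparison}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Step & Original proof & Via the kernel matrix & This work\\
\midrule
Draw of the nodes & matrix Bernstein & matrix Bernstein & Pythagoras, Markov\\
Empirical vs.\ true covariance & operator Bernstein & only within the next step & not needed\\
Sum of the scores & Rudi et al., Prop.~1 & Rudi et al., Prop.~1 & scalar Chernoff\\
Monte-Carlo error & Pinelis & McDiarmid & McDiarmid\\
\bottomrule
\end{tabular}
\caption{Tools used in each step of the three proofs.}\label{t:comparison}
\end{table}

\paragraph{Sequential analyses}
Arguments that add one node at a time are known for randomly pivoted Cholesky, where the sampling law is updated after each draw.
\citet{moreno} bound its mean squared quadrature error by a recursion on the expected residual operator.
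Operator-norm guarantees are due to \citet{epperly} and \citet{fang}; the latter follow the trace of a thresholded function of the residual operator.
These works are the closest to ours in spirit.
Here the sampling law is fixed, and the quantity we follow is the distance from a point to a convex set.

\paragraph{Borrowed ideas}
Step~2 in the proof of Lemma~\ref{l:contraction} is the usual computation for randomized Kaczmarz and coordinate descent methods \citep{strohmer,leventhal}.
Shrinking one residual with fresh samples is also the principle of the golfing scheme of \citet{gross}.
Splitting the spectrum to bound a sum of ridge scores appears in \citet{cohen}, and our treatment of the Monte-Carlo error is standard \citep{gretton}.
To our knowledge, the new ingredient is Step~1, where a tolerance of $\sqrt\lambda$ takes the place of the condition number that governs Kaczmarz methods.

\section{Theoretical Analysis}\label{s:theory}

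\subsection{Quadratures and Kernel Mean Embeddings}

Set $\mu:=\int\phi\,d\rho$ and $\eme:=\frac1n\sum_i\phi(X_i)$, so that $\I(f)=\ip{f,\mu}$ and $\hat\I(f)=\ip{f,\eme}$.
Let $P_t$ be the orthogonal projection on the span of $\phi(\tilde X_1),\dots,\phi(\tilde X_t)$, with $P_0=0$, and let $P_t^\perp:=\Id-P_t$.
The supremum in~\eqref{e:weights} equals $\|\eme-\sum_jv_j\phi(\tilde X_j)\|$.
Hence $\sum_jw_j\phi(\tilde X_j)=P_m\eme$, and
\begin{equation}\label{e:decomposition}
\cE=\|\mu-P_m\eme\|\le\|\mu-\eme\|+\|P_m^\perp\eme\|.
\end{equation}

Leverage scores are squared lengths for a second inner product on $\cH$. Define
\[
\hat C:=\frac1n\sum_{i=1}^n\phi(X_i)\otimes\phi(X_i),\qquad
\Cl:=\hat C+\lambda\,\Id,\qquad
\ip{g,h}_*:=\ip{\Cl^{-1}g,h}.
\]
The two norms are equivalent, since $\lambda\|h\|_*^2\le\|h\|^2\le(K^2+\lambda)\|h\|_*^2$.
Let $\Phi:\mathbb R^n\to\cH$ map the $i$-th basis vector to $\phi(X_i)$.
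Then $\Phi^*\Phi=K_n$ and $\Phi\Phi^*=n\hat C$, so $\Phi^*(n\Cl)^{-1}\Phi=K_n(K_n+\lambda n\,\Id)^{-1}$. The diagonal entries give
\begin{equation}\label{e:scores}
\|\phi(X_i)\|_*^2=n\,\ell_\lambda(i).
\end{equation}
We also write $\|f\|_n^2:=\frac1n\sum_if(X_i)^2=\ip{f,\hat Cf}$.

\subsection{Contraction of the Residual}

The next lemma controls the last term of~\eqref{e:decomposition}. We use the notation $x_+:=\max(x,0)$.

\begin{lemma}[Contraction]\label{l:contraction}
Let Assumption~\ref{a:bounded} hold, and fix $X_1,\dots,X_n$ and $\lambda,D>0$.
Draw the nodes independently with probabilities satisfying $p_i\ge\ell_\lambda(i)/D$ for all $i$. Then
\[
\E\Big[\big(\|P_m^\perp\eme\|-\sqrt\lambda\big)_+^2\Big]\le(K^2+\lambda)\,e^{-m/(2D)}.
\]
\end{lemma}

\begin{proof}
Let $r_t$ be the point of smallest norm $\|\cdot\|_*$ in the nonempty closed convex set
\[
S_t:=\big\{r\in\cH:\ \|P_t^\perp(\eme-r)\|\le\sqrt\lambda\big\}.
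\]
These sets increase with $t$. Since $r_m\in S_m$, we have $\|P_m^\perp\eme\|-\sqrt\lambda\le\|r_m\|\le\sqrt{K^2+\lambda}\,\|r_m\|_*$.
It is therefore enough to show that $\E\|r_m\|_*^2\le e^{-m/(2D)}$.
Condition on the first $t$ nodes and put $f:=\Cl^{-1}r_t$, so that
\begin{equation}\label{e:dual}
\ip{r_t,h}_*=\ip{f,h}\ \text{ for all }h\in\cH,
\qquad
\|r_t\|_*^2=\|f\|_n^2+\lambda\|f\|^2.
\end{equation}

\emph{Step 1: the data see at least half of the residual.}
Suppose $f\ne0$. The point $y:=\eme-\sqrt\lambda f/\|f\|$ lies in $S_t$.
By convexity and the minimality of $r_t$, we have $\ip{r_t,y-r_t}_*\ge0$. Thus
\[
\|r_t\|_*^2\le\ip{f,y}=\hat\I(f)-\sqrt\lambda\,\|f\|\le\|f\|_n-\sqrt\lambda\,\|f\|.
\]
In particular $\sqrt\lambda\,\|f\|\le\|f\|_n$, and $\|r_t\|_*^2\le\|f\|_n\le\|r_t\|_*$. With~\eqref{e:dual}, this yields
\begin{equation}\label{e:half}
\|f\|_n^2\ge\tfrac12\|r_t\|_*^2
\qquad\text{and}\qquad
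\|r_t\|_*\le1.
\end{equation}
Both inequalities are trivial when $f=0$.

\emph{Step 2: one more node.}
If the next node is $X_i$, then $S_{t+1}$ contains the line $r_t+\mathbb R\,\phi(X_i)$.
By Pythagoras' theorem, \eqref{e:scores} and~\eqref{e:dual},
\[
\|r_{t+1}\|_*^2
\le\|r_t\|_*^2-\frac{\ip{r_t,\phi(X_i)}_*^2}{\|\phi(X_i)\|_*^2}
=\|r_t\|_*^2-\frac{f(X_i)^2}{n\,\ell_\lambda(i)}.
\]
(If $\phi(X_i)=0$, then $f(X_i)=0$ and the fractions are read as $0$.)
Average over $i$ using $p_i\ge\ell_\lambda(i)/D$, and apply~\eqref{e:half}:
\[
\E\big[\|r_{t+1}\|_*^2\,\big|\,\tilde X_1,\dots,\tilde X_t\big]
\le\|r_t\|_*^2-\frac{\|f\|_n^2}{D}
\le\Big(1-\frac1{2D}\Big)\|r_t\|_*^2
\le e^{-1/(2D)}\|r_t\|_*^2.
\]
The claim follows by induction from $\|r_0\|_*\le1$.
\end{proof}

\subsection{Rates for Ridge Leverage Scores Sampling}

Because the decay is geometric, Markov's inequality turns Lemma~\ref{l:contraction} into a bound with logarithmic dependence on the confidence level.

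\begin{theorem}\label{t:general}
Let Assumptions~\ref{a:iid} and~\ref{a:bounded} hold, and let $\delta\in(0,1)$.
Sample $m\ge1$ nodes at level $\lambda$ from $(z,\lambda_0,\delta/4)$-approximate leverage scores, where
\[
\lambda\ge\max\Big(\lambda_0,\frac{K^2\log(4/\delta)}{n}\Big)
\qquad\text{and}\qquad
m\ge10\,z^2\,\deff\log\frac{16n}{\delta}.
\]
Then, with probability at least $1-\delta$,
\[
\cE\le\frac{K\big(1+\sqrt{2\log(4/\delta)}\big)}{\sqrt n}+\sqrt{3\lambda}.
\]
\end{theorem}

This statement implies Theorem~E.2 of \citet{chatalic}, the finite-sample bound behind their rates.
Substituting their values of $m$ gives their main theorem.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:iid} and~\ref{a:bounded} hold, and let $\delta\in(0,1)$.
Consider $(z,\lambda_0,\delta/6)$-approximate leverage scores with $\lambda_0\le19K^2\log(8n/\delta)/n$.
Define $\lambda$ and $M$ as follows.
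\begin{itemize}
\item Under Assumption~\ref{a:poly}, let $c_\gamma:=a_\gamma/(1-\gamma)$ if $\gamma<1$, and $c_\gamma:=K^2$ if $\gamma=1$. With $\theta:=\max(1,a_\gamma^{1-1/\gamma})$, set
\[
\lambda:=\theta\,\frac{19K^2\log(32n/\delta)}{n},
\qquad
M:=\frac{78\,c_\gamma z^2}{(19K^2)^\gamma}\,n^\gamma\Big(\log\frac{32n}{\delta}\Big)^{1-\gamma}.
\]
\item Under Assumption~\ref{a:exp}, let $c_\beta:=\max(334,78z^2/\beta)$ and $b:=\max\big(2a_\beta/(19K^2),48/\delta\big)$. Set
\[
\lambda:=\frac{19K^2\log(8n/\delta)}{n},
\qquad
M:=c_\beta\log(bn)^2.
\]
\end{itemize}
For every $n\ge1$, sampling $m\ge M$ nodes at level $\lambda$ gives, with probability at least $1-\delta$,
\[
\cE\le3\sqrt\lambda=O\big(\sqrt{\log(n)/n}\big).
\]
For $m=\lceil M\rceil$, this bound is respectively
\[
O\bigg(\frac{\log(m)^{1/(2\gamma)}}{m^{1/(2\gamma)}}\bigg)
\qquad\text{and}\qquad
O\bigg(\frac{m^{1/4}}{\exp(\sqrt m/c)}\bigg),\quad\text{where } c:=2\sqrt{c_\beta}.
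\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~4.6 of \citet{chatalic} has the same numbers of nodes, probability and rates, under additional lower bounds on $n$.
It leaves $\lambda$ to be chosen in the proof.
Our levels agree with that choice except for the factor $\theta$, which equals $1$ unless $\gamma<1$ and $a_\gamma<1$.
In that case the bound $\deff\le c_\gamma\lambda^{-\gamma}$ of their Lemma~F.1 can fail: multiplying $\kappa$, $a_\gamma$ and $\lambda$ by a small $s>0$ preserves its left side and multiplies its right side by $s^{1-\gamma}$.
The factor $\theta$ corrects for this while keeping their value of $m$.
\end{remark}

The original proof needs $\lambda\gtrsim\log(n)/n$ in order to compare $\hat C$ with $C$.
We make no such comparison, so a smaller level is allowed.

\begin{corollary}[Monte-Carlo rate]\label{c:nolog}
In Theorem~\ref{t:general}, suppose that $\lambda_0\le\lambda:=K^2\log(4/\delta)/n$.
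Then $\cE\le5K\sqrt{\log(4/\delta)/n}$ with probability at least $1-\delta$.
The required number of nodes is $O(n^\gamma\log n)$ under Assumption~\ref{a:poly}, and $O(\log(n)^2)$ under Assumption~\ref{a:exp}.
\end{corollary}

\section{Conclusion}

The guarantees of leverage scores quadrature follow from the geometric decay of one residual vector, together with scalar tail bounds.
The argument gives no operator-norm bound on the Nystr\"om approximation.
It therefore does not cover the separate result of \citet{chatalic} under a source condition, whose proof uses such a bound, and we have not revisited their uniform sampling baseline.
It would be interesting to know whether source conditions can be treated in a similar way.

\appendix

\section*{Structure of the Appendix}

Appendix~\ref{s:proofs} derives the theorems from Lemma~\ref{l:contraction}.
It uses the bounds on $\deff$ of Appendix~\ref{s:aux} and the two scalar tail bounds of Appendix~\ref{s:concentration}.
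Assumptions~\ref{a:iid} and~\ref{a:bounded} are in force throughout.

\section{Proofs of the Main Results}\label{s:proofs}

\begin{proof}[Proof of Theorem~\ref{t:general}]
By Lemma~\ref{l:mc}, $\|\mu-\eme\|$ is at most the first term of the bound, except with probability $\delta/4$.

If $\lambda>\sigma_1$, nothing more is needed.
Indeed $\I(f)^2\le\int f^2d\rho=\ip{f,Cf}\le\lambda\|f\|^2$ for all $f$, so $\|\mu\|\le\sqrt\lambda$ and
$\cE=\|P_m^\perp\mu+P_m(\mu-\eme)\|\le\sqrt\lambda+\|\mu-\eme\|$.

Let now $\lambda\le\sigma_1$.
Except with probability $\delta/2$, both~\eqref{e:arls} and the conclusion of Lemma~\ref{l:sum} hold. In that case
\[
p_i\ge\ell_\lambda(i)/D\quad\text{for all }i,\qquad\text{with }D:=5z^2\deff.
\]
Condition on such data and scores.
Since $(\sqrt3-1)^2\ge1/2$ and $K^2/\lambda\le n$, Lemma~\ref{l:contraction} and Markov's inequality give
\[
\Pr\big[\|P_m^\perp\eme\|>\sqrt{3\lambda}\big]
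\le\frac{K^2+\lambda}{(\sqrt3-1)^2\lambda}\,e^{-m/(2D)}
\le4n\,e^{-m/(2D)}\le\frac\delta4.
\]
We conclude by~\eqref{e:decomposition} and a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
In both cases $\lambda\ge19K^2\log(8n/\delta)/n\ge\lambda_0$, so the level is admissible in Theorem~\ref{t:general}. As $\log(4/\delta)\ge1$, we have
\begin{equation}\label{e:six}
\big(1+\sqrt{2\log(4/\delta)}\big)^2\le6\log(4/\delta),
\end{equation}
and the bound of that theorem is at most $(1+\sqrt3)\sqrt\lambda\le3\sqrt\lambda$.
Put $L:=\log(32n/\delta)$.
It remains to check that $M\ge78z^2\deff L$, which is more than required, and to express $\lambda$ in terms of $m=\lceil M\rceil$.

\emph{Polynomial decay.}
The choice of $\theta$ ensures $(a_\gamma/\theta)^\gamma\le a_\gamma$, so Lemma~\ref{l:deff} gives $\deff\le c_\gamma(\lambda/\theta)^{-\gamma}$. Hence
\[
M=78z^2c_\gamma(\lambda/\theta)^{-\gamma}L\ge78z^2\deff L.
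\]
The equality also reads $\lambda=\theta\,(78z^2c_\gamma L/M)^{1/\gamma}$.
The rate follows because $m\sim M$ and $\log m\sim\gamma L$.

\emph{Exponential decay.}
Let $s:=\log(bn)=\sqrt{M/c_\beta}$, and note that $s\ge L$.
Both $1$ and $a_\beta/\lambda$ are at most $bn/2$, so Lemma~\ref{l:deff} gives $\deff\le s/\beta$.
Hence $M=c_\beta s^2\ge78z^2\deff L$.
Moreover $\lambda\le19K^2s/n=19K^2b\,se^{-s}$.
The rate follows because $\sqrt m-1\le\sqrt M\le\sqrt m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:nolog}]
Combine Theorem~\ref{t:general} with~\eqref{e:six} and $\sqrt6+\sqrt3\le5$. The node counts come from Lemma~\ref{l:deff}.
\end{proof}

\section{Auxiliary Results}\label{s:aux}

\begin{lemma}[Effective dimension]\label{l:deff}
For all $\lambda>0$ we have $\deff\le K^2/\lambda$.
Under Assumption~\ref{a:poly} with $\gamma<1$, we have $\deff\le(a_\gamma/\lambda)^\gamma/(1-\gamma)$.
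Under Assumption~\ref{a:exp}, we have $\deff\le\beta^{-1}\log(1+a_\beta/\lambda)$.
\end{lemma}

\begin{proof}
The first bound follows from $\sum_j\sigma_j\le K^2$.
For the other two, the usual comparison of a sum with an integral bounds $\deff$ respectively by
\[
\int_0^\infty\min\Big(1,\frac{a_\gamma t^{-1/\gamma}}\lambda\Big)dt=\frac{(a_\gamma/\lambda)^\gamma}{1-\gamma}
\qquad\text{and}\qquad
\int_0^\infty\frac{a_\beta e^{-\beta t}}{a_\beta e^{-\beta t}+\lambda}\,dt=\frac{\log(1+a_\beta/\lambda)}\beta.
\qedhere
\]
\end{proof}

\section{Concentration Inequalities}\label{s:concentration}

\begin{lemma}[Sum of the scores]\label{l:sum}
If $K^2\log(4/\delta)/n\le\lambda\le\sigma_1$, then $\sum_i\ell_\lambda(i)\le5\,\deff$ with probability at least $1-\delta/4$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection on the eigenvectors of $C$ with $\sigma_j>\lambda/2$, and let $k$ be its rank.
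The variables $Y_i:=\|\Pi^\perp\phi(X_i)\|^2/K^2$ are i.i.d.\ in $[0,1]$, with mean $K^{-2}\sum_{j>k}\sigma_j$.
By~\eqref{e:scores}, the scores sum to the trace of $A:=\hat C\Cl^{-1}$.
Since $A\preceq\Id$ and $A\preceq\hat C/\lambda$,
\[
\sum_i\ell_\lambda(i)=\tr(\Pi A)+\tr(\Pi^\perp A)\le k+\frac{K^2}{\lambda n}\sum_iY_i.
\]
From $e^y\le1+2y$ on $[0,1]$ we get $\E\exp(\sum_iY_i)\le\exp(2n\E Y_1)$.
By Markov's inequality, $\sum_iY_i\le2n\E Y_1+\log(4/\delta)$ with probability at least $1-\delta/4$. On this event,
\[
\sum_i\ell_\lambda(i)\le k+\frac2\lambda\sum_{j>k}\sigma_j+1
=\sum_j\min\Big(1,\frac{2\sigma_j}\lambda\Big)+1\le3\,\deff+1,
\]
because $\min(1,2x)\le3x/(1+x)$ for $x\ge0$.
Finally, $\lambda\le\sigma_1$ implies $1\le2\,\deff$.
\end{proof}

\begin{lemma}[Monte-Carlo error]\label{l:mc}
With probability at least $1-\delta/4$, we have $\|\mu-\eme\|\le K\big(1+\sqrt{2\log(4/\delta)}\big)/\sqrt n$.
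\end{lemma}

\begin{proof}
We use the inequality of \citet{mcdiarmid}: if a real function $F$ of $n$ independent variables changes by at most $a$ when any one of them is changed, then $\Pr[F>\E F+u]\le\exp(-2u^2/(na^2))$ for all $u>0$.
It applies to $F=\|\mu-\eme\|$ with $a=2K/n$.
By independence, $(\E F)^2\le\E F^2=\frac1n\E\|\phi(X_1)-\mu\|^2\le K^2/n$.
Take $u=K\sqrt{2\log(4/\delta)/n}$.
\end{proof}

\end{document}
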